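# Joint Policy Testing at the Diameter Scale in Two-Scale Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Ariu (2026) show that certifying the signs of several policy values from one trajectory costs $T^\star(p)\log(1/\delta)$ transitions, when an ergodic kernel $p$ is fixed and $\delta\downarrow0$. We determine how far this law extends in two-scale MDPs, where fixed communicating clusters are linked by transitions of probability proportional to $\varepsilon\to0$. The answer depends on $\kappa=\lim\varepsilon\log(1/\delta)$. If $\kappa=\infty$, however slow the divergence, one strategy with no knowledge of the kernel attains the limiting characteristic time. If $0<\kappa<\infty$, we prove matching lower and upper bounds with a different constant, the value of a minimum-time control problem for a jump process. For a full-support family with $J\ge2$ policies, the optimal cost exceeds the characteristic-time prediction by the limiting factor

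$$\mathbb E\max_{j\le J}\Big|1+\frac{\xi_j}{\sqrt\kappa}\Big|^2-\frac1{\kappa J}\ >\ 1,$$

where the $\xi_j$ are independent standard complex Gaussians. For large $J$, this factor is asymptotic to $(1+\sqrt{\log J/\kappa})^2$. At finite $\kappa$, our optimal strategies are correct on all communicating testing kernels but are tuned to the instance. A two-state example shows that such tuning is unavoidable and gives its exact price.

## 1 Introduction

A characteristic time prices evidence at its long-run rate. A learner on one trajectory obtains that rate only if the test lasts long enough for its movements to average out. Wang and Ariu (2026) identify the characteristic time $T^\star(p)$ of joint policy testing and attain it at every anchor-ergodic kernel. Their limit is pointwise in the kernel, and they list finite-confidence guarantees as an open direction.

We ask how small $\delta$ must be before $T^\star$ is the right constant, and what replaces it at the threshold. We let the kernel vary with $\delta$ in the classical two-scale model. Movement within a cluster is fast, while crossing between clusters takes order $1/\varepsilon$ steps. The diameter is therefore of order $1/\varepsilon$, although $T^\star$ tends to a finite limit $T_\infty$. Write $L=\log(1/\delta)$ and $\kappa=\lim\varepsilon L$.

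**The lower bound at the diameter scale.** For $0<\kappa<\infty$, a test of length $O(L)$ sees only $O(1)$ crossings, so its allocation remains random at first order. Sufficient evidence must be collected on essentially every trajectory, whereas $T^\star$ constrains only expected counts. Theorem 1 shows that

$$\inf_{\delta\text{-correct strategies}}\ \frac{\mathbb E[\tau]}{L}\ \longrightarrow\ T_\kappa,$$

where $T_\kappa$ is the least expected time in which a controlled jump process gathers one unit of evidence. The theorem also gives the exact trade-off among finitely many possible arrays of crossing rates.

**Recovering the characteristic time.** Theorem 2 gives one strategy that attains $T_\infty$ whenever $\varepsilon L\to\infty$. It is told neither the clusters, nor the kernel, nor $\varepsilon$. No logarithmic margin between $L$ and the diameter is needed. Proposition 2 connects the two regimes by bounding $T_\kappa-T_\infty$.

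**Exact examples.** Theorem 3 evaluates $T_\kappa$ for a family whose joint and individual characteristic times have the same limit. At every finite $\kappa$, the true joint cost is strictly larger, and the ratio is unbounded in $J$. Proposition 3 shows that no single strategy is optimal on all instances at finite $\kappa$. The condition $\varepsilon L\to\infty$ is thus sharp both for the constant and for attaining it without knowing the instance.

**Guarantee and scope.** The state space, rewards, target policies, within-cluster kernel, and relative crossing rates are fixed as $\delta\downarrow0$. We do not treat $\kappa=0$ or more than two time scales. All guarantees count transitions; none bounds computation.

### 1.1 Related work

**Fixed-kernel testing.** Max–min allocation programs go back to Chernoff (1959). Nitinawarat and Veeravalli (2015) and Al Marjani et al. (2021) develop them for controlled Markov observations. Policy testing is studied by Ariu et al. (2026) with a generative model and by Wang and Ariu (2026) on one trajectory. We use their model and likelihood-ratio stopping principle, together with the usual change-of-measure arguments.

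**Finite confidence and navigation.** Simchowitz et al. (2017) show that asymptotic bandit bounds can mislead at moderate confidence. For uncontrolled ergodic chains, Sethi et al. (2026) prove a finite-confidence lower bound that subtracts a mixing-dependent term, and they match it for a fixed chain as $\delta\downarrow0$. Tarbouriech et al. (2021) and T. Wang (2026) bound the cost of collecting prescribed samples, up to constant or logarithmic factors and additive diameter terms. Our collection lemma uses a potential martingale, as does the flow bound in the latter work. These results do not identify the leading constant when the diameter and the test length are comparable.

**Two-scale limits.** Aggregating weakly coupled MDPs is classical (Delebecque and Quadrat, 1981; Abbad et al., 1992), and the limiting occupancy set in Proposition 1 comes from that theory. Our limit process is piecewise deterministic in the sense of Davis (1984). Scaling the instance with the sample size parallels the weak-signal bandit limits of Kuang and Wager (2024). Theorem 3 uses Poisson embedding (Holst, 1986), and its form echoes the link between cover times and Gaussian maxima (Ding et al., 2012).

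## 2 Problem setup and lower bound

We consider finite state and action spaces $\mathcal S,\mathcal A$, a discount $\gamma\in(0,1)$, a known reward, and an initial law $\rho$. Rows are pairs $z=(s,a)\in\mathcal Z=\mathcal S\times\mathcal A$, and $q_z=q(\cdot\mid z)$. Target policy $j\in[J]$ has discounted value $V_{q,j}$ at $\rho$ under kernel $q$. The learner follows one trajectory from $s_0\sim\rho$ and may randomize. After $t$ transitions, it has row counts $N(t)$ and empirical kernel $\hat p_t$. For vectors, $|\cdot|$ is the $\ell_1$ norm.

### 2.1 Correct testing and evidence

We impose the nontriviality condition of Wang and Ariu (2026) throughout.

**Assumption 1.** *The law $\rho$ has full support, and each map $q\mapsto V_{q,j}$ takes both strictly positive and strictly negative values.*

A *testing kernel* has all $J$ values nonzero, and $\mathrm{Ans}(q)\in\{\pm1\}^J$ is its sign vector. A strategy is *$\delta$-PC on $\mathcal M$* if, under each $q\in\mathcal M$, it stops almost surely and errs with probability at most $\delta$.

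Let $\mathcal P_{\rm com}$ contain the testing kernels that are irreducible under uniform actions. Requiring aperiodicity as well gives the class $\mathcal P_{\rm adm}$ of Wang and Ariu. Our results hold with $\mathcal M=\mathcal P_{\rm com}$. They also hold with $\mathcal M=\mathcal P_{\rm adm}$ whenever it contains the kernels under study, as in all our examples.

For a sign vector $i$ and $n\in\mathbb R_+^{\mathcal Z}$, define, with $0\cdot\infty=0$,

$$\Phi(p;n,q)=\sum_z n_z\,\mathrm{KL}(p_z\|q_z),\qquad G_i(p;n)=\inf_{q:\ i_jV_{q,j}<0\text{ for some }j}\Phi(p;n,q).$$

The *evidence* in $n$ is $F_p(n)=G_{\mathrm{Ans}(p)}(p;n)$. Let $\Sigma_p$ be the set of probability vectors $\omega$ on $\mathcal Z$ with $\sum_a\omega_{ya}=\sum_z\omega_zp(y\mid z)$ for all $y$. Then $1/T^\star(p)=\max_{\Sigma_p}F_p$.

### 2.2 Two-scale kernels and their characteristic time

Fix a testing kernel $p$ whose states split into *clusters* $\mathcal S_1,\dots,\mathcal S_K$. Each cluster is closed under all actions and irreducible under uniform actions. Write $F=F_p$ and $\mathcal Z_k=\mathcal S_k\times\mathcal A$. Let $\Sigma^k$ contain the elements of $\Sigma_p$ supported on $\mathcal Z_k$, and let $\alpha^k\in\Sigma^k$ be the uniform-action occupancy.

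A *rate array* consists of numbers $\Lambda(z,y)\ge0$ that vanish when $y$ lies in the cluster of $z$. We require its positive entries to make the directed graph on clusters strongly connected. Put $\Lambda_z=\sum_y\Lambda(z,y)$ and

$$p^{\varepsilon\Lambda}_z=(1-\varepsilon\Lambda_z)\,p_z+\varepsilon\Lambda(z,\cdot).$$

For small $\varepsilon>0$, this kernel belongs to $\mathcal P_{\rm com}$ and has the same answer as $p$. We call a transition between clusters a *jump*. The case $K=1$, $\Lambda=0$ is a fixed communicating kernel.

Let $\Sigma_\infty$ contain those $\omega\in\Sigma_p$ that also balance the jumps:

$$\sum_{z\in\mathcal Z_k}\omega_z\Lambda_z=\sum_z\omega_z\Lambda(z,\mathcal S_k)\qquad(k\in[K]).\tag{1}$$

Define $1/T_\infty=\max_{\Sigma_\infty}F$.

**Proposition 1** (Limiting characteristic time). *We have $0<T_\infty<\infty$ and $T^\star(p^{\varepsilon\Lambda})\to T_\infty$ as $\varepsilon\downarrow0$.*

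### 2.3 Exact complexity at the diameter scale

The limit problem runs in continuous time and starts in the cluster of $s_0\sim\rho$. While in cluster $k$, the controller chooses $\omega(t)\in\Sigma^k$. A jump with *mark* $(z,y)$ occurs at rate $\kappa\,\omega_z(t)\Lambda(z,y)$ and moves the process to the cluster of $y$.

Formally, a *control* selects, at time zero and after each jump, a measurable path in the current $\Sigma^k$. It follows this path until the next jump. The selection may depend on $s_0$, a random seed, and earlier jump times and marks. Set

$$n(t)=\int_0^t\omega(u)\,du,\qquad \sigma=\inf\{t:F(n(t))\ge1\},\qquad T_\kappa=\inf_{\text{controls}}\mathbb E_{\kappa\Lambda}[\sigma].$$

**Theorem 1** (Matching lower and upper bounds). *Let $p$ be as in Section 2.2, and suppose $\varepsilon=\varepsilon_\delta$ satisfies $\varepsilon L\to\kappa\in(0,\infty)$. For every rate array $\Lambda$,*

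$$\lim_{\delta\downarrow0}\ \inf_{\delta\text{-PC on }\mathcal M}\frac{\mathbb E_{p^{\varepsilon\Lambda}}[\tau]}{L}=T_\kappa<\infty.$$

*More generally, for every finite set $\mathfrak L$ of rate arrays and all weights $w_\Lambda>0$,*

$$\lim_{\delta\downarrow0}\ \inf_{\delta\text{-PC on }\mathcal M}\ \max_{\Lambda\in\mathfrak L}\,w_\Lambda\frac{\mathbb E_{p^{\varepsilon\Lambda}}[\tau]}{L}=\inf_{\text{controls}}\ \max_{\Lambda\in\mathfrak L}\,w_\Lambda\,\mathbb E_{\kappa\Lambda}[\sigma].$$

In the second identity, one strategy must serve every array. The cost of not knowing the crossing rates is therefore also computed exactly by the limit problem.

**Proposition 2** (Comparison with the characteristic time). *There is a constant $C$, independent of $\kappa$, such that for all $\kappa\in(0,\infty)$,*

$$T_\infty-C\kappa^{-1}\ \le\ T_\kappa\ \le\ T_\infty+C\big(\kappa^{-1/2}+\kappa^{-1}\big).$$

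Theorem 3 shows that both error terms in the upper bound are needed.

## 3 TEC: tour, estimate, and collect

We now give the strategy for $\varepsilon L\to\infty$. To learn the crossing rates, it must explore for much longer than the diameter. To keep the optimal constant, each exploration phase must be much shorter than $L$. TEC finds this window by timing a tour of the MDP.

### 3.1 Stopping

All strategies that we construct stop at the first $t$ with

$$\max_iG_i(\hat p_t;N(t))>\beta(t,\delta):=L+(|\mathcal S|-1)\sum_z\log\Big(e\Big[1+\frac{N_z(t)}{|\mathcal S|-1}\Big]\Big),\tag{2}$$

and return a maximizing sign vector.

### 3.2 Sampling

For integer quotas $n$, the routine $\mathtt{Collect}(n)$ runs until each row $z$ has been sampled at least $n_z$ times during the call. If the current state has an action with an unfilled quota, the routine plays the first such action. Otherwise it plays a uniform action.

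**Algorithm 1 (TEC).** Repeat the following round, checking (2) on all data after every transition.

1. **Tour.** Play uniform actions until every row has been sampled in this round. Let $U$ be the duration. Set $m_0=\lceil U^{2/3}L^{1/3}\rceil$ and $m_1=U^{1/3}L^{2/3}$.
2. **Estimate.** Run $\mathtt{Collect}(m_0\mathbf 1)$. Form $\tilde p$ from the first $m_0$ samples of each row in this call.
3. **Collect.** Choose $\tilde\omega\in\arg\max_{\Sigma_{\tilde p}}F_{\tilde p}$, or any $\tilde\omega\in\Sigma_{\tilde p}$ if $\tilde p$ is not a testing kernel. Run $\mathtt{Collect}(\lceil m_1\tilde\omega\rceil)$.

### 3.3 Main guarantee

**Theorem 2** (Optimality above the diameter scale). *TEC is $\delta$-PC on $\mathcal P_{\rm com}$ for every $\delta\in(0,1)$. For every $p$ and $\Lambda$ as in Section 2.2, and every $\varepsilon=\varepsilon_\delta\to0$ with $\varepsilon L\to\infty$, it satisfies*

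$$\lim_{\delta\downarrow0}\frac{\mathbb E_{p^{\varepsilon\Lambda}}[\tau]}{T^\star(p^{\varepsilon\Lambda})\,L}=1.$$

*For any family of $\delta$-PC strategies on $\mathcal M$, the limit inferior of this ratio is at least one.*

### 3.4 Proof sketch

1. **Reducing testing to collecting evidence.** With high probability, a correct test cannot stop until $F(N(t))$ is close to $L$. Rule (2) requires no more than this at first order.
2. **Pairing the two processes.** In a block of about $\sqrt L$ steps, the empirical frequencies are nearly stationary within the current cluster. The jump probabilities are nearly linear in those frequencies. A test and a control can therefore simulate each other block by block, without knowing $\Lambda$. This gives Theorem 1.
3. **Bounding wasted movement.** For $K\ge2$, filling balanced quotas of total size $m$ wastes $O(\varepsilon^{-1}+\sqrt{m/\varepsilon})$ steps. This gives the upper bounds in Theorem 2 and Proposition 2.

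## 4 Closed-form illustration

**The instance.** Take $J\ge2$ states, actions $a_0,a_1$, uniform $\rho$, and any $\gamma\in(0,1)$. Policy $j$ plays $a_1$ in state $j$ and $a_0$ elsewhere. The rewards are

$$r(s,a_0)=-(1-\gamma),\qquad r(s,a_1)=J(1-\gamma/e)-(1-\gamma).$$

Under either action, the state is redrawn uniformly with probability $\varepsilon$ and is otherwise unchanged. Thus $p$ consists of self-loops, $\Lambda((s,a),y)=1/J$ for $y\ne s$, and $p^{\varepsilon\Lambda}$ has full support.

Let $\xi_1,\dots,\xi_J$ be independent standard complex Gaussians, normalized by $\mathbb E|\xi_j|^2=1$. Put $M_J=\mathbb E\max_j\operatorname{Re}\xi_j$ and $H_J=\sum_{i\le J}1/i$.

**Theorem 3** (The cost of multiplicity). *On this instance, the joint and individual characteristic times all converge to $J$. For every $\kappa\in(0,\infty)$,*

$$\frac{T_\kappa}{T_\infty}=\mathbb E\max_{j\le J}\Big|1+\frac{\xi_j}{\sqrt\kappa}\Big|^2-\frac1{\kappa J},$$

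*and*

$$\Big(1+\frac{M_J}{\sqrt\kappa}\Big)^2\le\frac{T_\kappa}{T_\infty}\le\Big(1+\sqrt{\frac{H_J}{\kappa}}\Big)^2.$$

*Testing any one policy alone has optimal constant $J+(J-1)/\kappa$.*

Since $M_J\sim\sqrt{\log J}$, the ratio is $(1+o(1))(1+\sqrt{\log J/\kappa})^2$ as $J\to\infty$, uniformly in $\kappa$. For $J=2$ and $\kappa=1$, it already exceeds $1.95$.

The characteristic times suggest that the additional policies are free. For large $J$, this is accurate only when $\kappa\gg\log J$. The extra cost comes from waiting for the least-visited cluster, so no choice of stopping threshold removes it.

**Proposition 3** (The price of unknown crossing rates). *For every $A\ge2$, there is a two-state, $A$-action, one-policy instance with rate arrays $\Lambda^1,\dots,\Lambda^A$ whose kernels lie in $\mathcal P_{\rm adm}$ for small $\varepsilon$, and for which the following holds. If $\varepsilon L\to\kappa\in(0,\infty)$, each array has $T_\infty=1$ and $T_\kappa=1+1/(2\kappa)$, while*

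$$\lim_{\delta\downarrow0}\ \inf_{\delta\text{-PC}}\ \max_{i\le A}\frac{\mathbb E_{p^{\varepsilon\Lambda^i}}[\tau]}L=1+\frac{A}{2\kappa}.$$

## 5 Conclusion

In two-scale MDPs, one strategy attains the characteristic time as soon as $\log(1/\delta)$ dominates the diameter. When the two are comparable, the optimal constant is $T_\kappa$. It can exceed the characteristic time by an arbitrarily large factor, and attaining it can require knowledge of the crossing rates.

These statements are limits along two-scale families. Kernels with several rare scales, and efficient computation of $T_\kappa$, remain outside our analysis.

## Appendix roadmap

Appendix A relates stopping to evidence. Appendix B identifies $T_\infty$. Appendix C proves Theorem 1. Appendix D proves Theorem 2 and Proposition 2. Appendix E solves the examples.

Constants $c,C>0$ may change between lines. They may depend on the fixed instance, but not on $\delta$ or $\varepsilon$. For analysis, sampling continues after stopping.

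## A Evidence and stopping

We use two published facts.

- **Full-support alternatives** (Wang and Ariu, 2026, Lemma 5). Under Assumption 1, the infimum defining $F_p(n)$ is unchanged when restricted to full-support testing kernels whose answer differs from $\mathrm{Ans}(p)$.
- **Time-uniform deviation** (Al Marjani et al., 2021, Lemma 15; Wang and Ariu, 2026, equation (15)). For every kernel $q$ and sampling rule, $\mathbb P_q\big(\exists t\ge1:\Phi(\hat p_t;N(t),q)>\beta(t,\delta)\big)\le\delta$.

In this appendix, $p$ is any testing kernel and $F=F_p$.

**Lemma 1** (Regularity of evidence). *The function $F$ is finite, nondecreasing, positively homogeneous, concave, and continuous. It is positive on strictly positive vectors. In particular, it is superadditive and $F(n)\le C|n|$. For every $\eta>0$:*

*(a) There is a finite set $\mathcal Q$ of full-support testing kernels, with answers different from $\mathrm{Ans}(p)$, such that $\min_{q\in\mathcal Q}\Phi(p;n,q)\le F(n)+\eta|n|$ for all $n$.*

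*(b) There is $\zeta>0$ such that $G_{\mathrm{Ans}(p)}(p';n)\ge F(n)-\eta|n|$ whenever $\|p'_z-p_z\|_\infty\le\zeta$ for every row with $n_z\ge\zeta|n|$.*

*Proof.* By the first fact, $F$ is an infimum of a nonempty family of linear functions with finite nonnegative coefficients. This gives the first four properties and upper semicontinuity. If $n^i\to n$, then $n^i\ge(1-\theta)n$ eventually, for every $\theta>0$. Monotonicity and homogeneity thus give lower semicontinuity. Values are continuous in the kernel, so the alternatives stay at positive distance from $p$. Pinsker's inequality then gives positivity.

For (a), the open sets $\{\omega:\Phi(p;\omega,q)<F(\omega)+\eta\}$ cover the simplex. Take a finite subcover.

For (b), obtain $n'$ from $n$ by zeroing the coordinates below $\zeta|n|$. For small $\zeta$, uniform continuity and homogeneity give $F(n')\ge F(n)-\eta|n|/2$. Given $\theta>0$, decrease $\zeta$ so that every retained row has $p'_z\ge(1-\theta)p_z$ and entropy at most that of $p_z$ plus $\theta$. Writing KL as cross-entropy minus entropy gives, for every $q$,

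$$\mathrm{KL}(p'_z\|q_z)\ge(1-\theta)\mathrm{KL}(p_z\|q_z)-\theta(1+\log|\mathcal S|).$$

Hence $G_{\mathrm{Ans}(p)}(p';n)\ge F(n')-C\theta|n|$. Choose $\theta$ small. □

**Lemma 2** (Evidence is necessary). *Along a sequence $\delta\downarrow0$, let $p_\delta\in\mathcal M$ converge to $p$. Consider $\delta$-PC strategies on $\mathcal M$ with $\mathbb E_{p_\delta}\tau=O(L)$. Then, for every $\eta>0$,*

$$\mathbb P_{p_\delta}\big(F(N(\tau))\ge(1-\eta)L\big)\to1.$$

*Proof.* Fix $R$, and take $\mathcal Q$ from Lemma 1(a) with accuracy $\eta/(3R)$. For $q\in\mathcal Q$, let $Y_t$ be the log-likelihood ratio of $p_\delta$ against $q$. With $\hat\imath$ the returned answer, change of measure gives

$$\mathbb P_{p_\delta}\big(\tau\le RL,\ \hat\imath=\mathrm{Ans}(p),\ Y_\tau\le(1-\eta/3)L\big)\le e^{(1-\eta/3)L}\delta\to0.$$

Also $\mathbb P_{p_\delta}(\hat\imath=\mathrm{Ans}(p))\to1$.

The process $Y_t-\Phi(p_\delta;N(t),q)$ is a martingale. Its increments have uniformly bounded second moments, because $q$ has full support and $x\log^2x$ is bounded on $[0,1]$. By Doob's inequality, its maximum absolute value up to time $RL$ is $o(L)$ in probability. Moreover, $\mathrm{KL}(p_{\delta,z}\|q_z)\to\mathrm{KL}(p_z\|q_z)$.

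Thus, outside an event of probability $\mathbb P_{p_\delta}(\tau>RL)+o(1)$, we have $\Phi(p;N(\tau),q)\ge(1-2\eta/3)L$ for all $q\in\mathcal Q$. There, $F(N(\tau))\ge(1-\eta)L$. Apply Markov's inequality and let $R\to\infty$. □

**Lemma 3** (Evidence is sufficient). *With any sampling rule, rule (2) returns a wrong answer with probability at most $\delta$ under every testing kernel.*

*For each $\eta>0$, there are a neighborhood of $p$ and a constant $C_\eta$ with the following property. For every true kernel in that neighborhood, every sampling rule, and every $\delta$, there is a random variable $X_\eta\ge0$ with $\mathbb EX_\eta\le C_\eta$ and*

$$F(N(t))\le L+\eta t+X_\eta\qquad\text{for all }t<\tau.\tag{3}$$

*Any sampling rule that is almost surely eventually uniform under each kernel in $\mathcal P_{\rm com}$ therefore yields a $\delta$-PC strategy on $\mathcal P_{\rm com}$.*

*Proof.* If $i\ne\mathrm{Ans}(q)$, then $G_i(\hat p_t;N(t))\le\Phi(\hat p_t;N(t),q)$. The deviation bound gives the error guarantee.

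Take $\zeta$ from Lemma 1(b) with accuracy $\eta/2$, and let the true kernel be within $\zeta/2$ of $p$ entrywise. Call $t$ *bad* if some row with $N_z(t)\ge\zeta t$ has $\|\hat p_{t,z}-p_z\|_\infty>\zeta$. Represent the successive samples of each row by an i.i.d. sequence. Hoeffding's inequality and a union bound over the possible counts give $\mathbb P(t\text{ is bad})\le Cte^{-\zeta^3t/2}$.

At a time $t<\tau$ that is not bad,

$$F(N(t))\le\beta(t,\delta)+\eta t/2\le L+\eta t+C'_\eta.$$

At a bad time, $F(N(t))\le Ct$. So (3) holds with $X_\eta=C'_\eta+C\sum_{t\text{ bad}}t$.

Finally, under $q\in\mathcal P_{\rm com}$ and eventually uniform sampling, $F_q(N(t))/t$ has a positive deterministic limit. Inequality (3), applied at $p=q$ with small $\eta$, forces $\tau<\infty$. □

## B The limiting occupancy program

From now on, $p$ is as in Section 2.2. The next lemma implies Proposition 1.

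**Lemma 4** (Convergence of the program). *The set $\Sigma_\infty$ contains a strictly positive vector. Suppose that, along a sequence, $p'\to p$, $\varepsilon\to0$, and $p'(y\mid z)/\varepsilon\to\Lambda(z,y)$ whenever $y$ is outside the cluster of $z$. Then $F_{p'}\to F$ uniformly on the simplex, and $\max_{\Sigma_{p'}}F\to1/T_\infty$.*

*Proof.* Eventually $\mathrm{Ans}(p')=\mathrm{Ans}(p)$. Parts (a) and (b) of Lemma 1 then give the two sides of the uniform convergence.

Every limit point of vectors in $\Sigma_{p'}$ lies in $\Sigma_p$. Summing their flow equations over a cluster and dividing by $\varepsilon$ shows that it also satisfies (1).

Conversely, fix a policy $\chi$ with positive action probabilities, and let $\alpha^{\chi,k}$ be its stationary occupancy on cluster $k$ under $p$. The elements of $\Sigma_p$ consistent with $\chi$ are the mixtures $\sum_kx_k\alpha^{\chi,k}$. For these, (1) says that $x$ is stationary for the cluster chain with rates $\sum_z\alpha^{\chi,k}_z\Lambda(z,\mathcal S_l)$. That chain is irreducible. Thus exactly one element of $\Sigma_\infty$ is consistent with $\chi$, and it is strictly positive. By the preceding paragraph, stationary occupancies of $\chi$ under $p'$ converge to it.

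Every strictly positive $\omega\in\Sigma_\infty$ arises this way, by normalizing it within states. These vectors are dense in the convex set $\Sigma_\infty$. Continuity of $F$ finishes the proof. □

**Lemma 5** (Lower bound from expected flows). *If $\varepsilon\to0$ and $\varepsilon L\to\kappa\in(0,\infty]$, every $\delta$-PC family on $\mathcal M$ satisfies*

$$\liminf_{\delta\downarrow0}\ \mathbb E_{p^{\varepsilon\Lambda}}[\tau]/L\ge T_\infty-C/\kappa,$$

*where $C$ is independent of $\kappa$.*

*Proof.* Suppose the limit inferior is finite. Pass to a sequence attaining it along which $\mathbb EN(\tau)/L\to n$. Lemma 2 and Jensen's inequality give $F(n)\ge1$.

Along any trajectory, the numbers of entries to and exits from a set of states differ by at most one. Taking expectations for singletons and dividing by $L$ shows that $n$ satisfies the flow equations of $p$. Taking expectations for clusters and dividing by $\varepsilon L$ shows that $n$ violates each equation in (1) by at most $1/\kappa$.

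Hoffman's (1952) bound states that the distance to the nonempty solution set of a fixed linear system is at most a constant times the residual. Hence some $n'\in\mathbb R_+\Sigma_\infty$ has $|n'-n|\le C/\kappa$. Adding a multiple of a strictly positive element of $\Sigma_\infty$ gives $n''\in\mathbb R_+\Sigma_\infty$ with $n''\ge n$ and $|n''|\le|n|+C/\kappa$. Since $F(n'')\ge1$, we have $|n''|\ge T_\infty$. □

## C Proof of Theorem 1

Throughout this appendix, $\varepsilon L\to\kappa\in(0,\infty)$, and constants may depend on $\kappa$.

### C.1 Pairing a trajectory with a controlled path

**Lemma 6** (Frequencies within a cluster). *There is a deterministic sequence $a_b\to0$ such that, from any state in any cluster $k$, the counts $B$ of $b$ steps under $p$ satisfy the following.*

*(i) Under every sampling rule, $\mathbb E\,\mathrm{dist}(B/b,\Sigma^k)\le a_b$.*

*(ii) For every $\omega\in\Sigma^k$, some stationary policy, chosen measurably in $\omega$, has $\mathbb E|B/b-\omega|\le a_b$. For $\omega=\alpha^k$, uniform actions suffice.*

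*Proof.* Each flow residual of $B$ is a martingale with bounded increments plus a boundary term of size at most one. The residual of $B/b$ therefore has mean absolute value $O(b^{-1/2})$. By compactness, the distance to $\Sigma^k$ tends to zero uniformly with the residual. This proves (i).

For (ii), choose a finite $\eta$-net of $\Sigma^k$ whose elements are positive on $\mathcal Z_k$. Each is the stationary occupancy of its own statewise normalization, which is irreducible on the cluster. Use the policy of a nearest net point. The ergodic theorem bounds the error by $2\eta$ for all large $b$. Let $\eta$ decrease slowly with $b$. □

Fix a horizon $R\ge1$ and a time unit $\ell\in[L/2,2L]$. Put $b=\lceil\sqrt L\rceil$ and $h=b/\ell$. A *pairing* builds a discrete trajectory and a continuous path from a common initial state, in $\lceil(R+1)/h\rceil$ blocks.

At the start of a block, both are in the same cluster $k$. A *proposal* is drawn, consisting of:

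- a $b$-step segment under $p$ from the current discrete state, with rows $z_1,\dots,z_b$ and counts $B$;
- a path $\omega:[0,h]\to\Sigma^k$, with integral $x$.

Its conditional law given the past may be arbitrary, provided that

$$\mathbb E\big[\,|B/\ell-x|\ \big|\ \text{past}\big]\le h\,a_b.\tag{4}$$

The block is then resolved under one of two laws.

- **Law $\mathbb P^{\rm d}$.** Step $i$ is declared a jump to $y$ with probability $\varepsilon\Lambda(z_i,y)$, independently across steps. If the first declared jump has index $i$ and mark $(z,y)$, draw a time $u\in[0,h]$ with density $\omega_z(u)/x_z$.
- **Law $\mathbb P^{\rm c}$.** Draw a Poisson process on $[0,h]$ with mark intensities $\kappa\,\omega_z(u)\Lambda(z,y)$. If its first point has time $u$ and mark $(z,y)$, draw $i$ uniformly among the steps with $z_i=z$.

If there is no jump, both parts of the proposal are appended in full. Otherwise they are cut at step $i$ and time $u$, and both jump with mark $(z,y)$. If the auxiliary draw is impossible because $x_z=0$ or $B_z=0$, the pairing *breaks* and ends.

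Under $\mathbb P^{\rm d}$, the discrete transitions follow $p^{\varepsilon\Lambda}$ exactly. Under $\mathbb P^{\rm c}$, the continuous path has exactly the jump rates of Section 2.3.

**Lemma 7** (Coupling). *The discrete trajectory under $\mathbb P^{\rm d}$ and the continuous path under $\mathbb P^{\rm c}$ can be coupled so that the following holds with probability at least $1-CR|\varepsilon\ell-\kappa|-o(1)$. The pairing does not break, it extends beyond times $\lceil R\ell\rceil$ and $R$ respectively, and*

$$\sup_{t\le R}\big|N(\lceil\ell t\rceil)/\ell-n(t)\big|\le o(1).\tag{5}$$

*Here $C$ is independent of $R$. For fixed $R$, the $o(1)$ terms are deterministic and uniform over pairings.*

*Proof.* Condition on a proposal. When $B_z,x_z>0$, let $Q_z$ be the product of the uniform law on $\{i:z_i=z\}$ and the law with density $\omega_z/x_z$. On the mark $(z,y)$, the two subprobability laws of $(i,u)$ are

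$$\varepsilon B_z\Lambda(z,y)\,Q_z\qquad\text{and}\qquad\kappa x_z\Lambda(z,y)\,Q_z,$$

each multiplied by a survival factor in $[1-Ch,1]$. Both masses are $O(h)$. If $B_z=0$ or $x_z=0$, one mass vanishes and the other bounds the probability of a break with that mark.

The total variation distance between the block outcomes, and the probability of a break, are therefore at most

$$C\big(h^2+|\varepsilon B-\kappa x|\big)\le C\big(h^2+|B/\ell-x|+h|\varepsilon\ell-\kappa|\big).$$

Couple the two pairings successively, using identical proposals while their histories agree. By (4), they agree throughout and do not break, except with probability $CR(h+a_b+|\varepsilon\ell-\kappa|)$.

Let $\nu$ be the number of jumps, so that $\mathbb E\nu\le CR$. At every block boundary, the discrete counts divided by $\ell$ differ from the continuous counts by at most

$$\Delta:=\sum_{\text{blocks}}|B/\ell-x|+2h\nu,\qquad\mathbb E\Delta\le CR(a_b+h)\to0.$$

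Elapsed time is the norm of the count vector, so the two rescaled clocks also differ by at most $\Delta$. The final continuous time is at least $R+1-h\nu$. When $\Delta$ is small, both records thus extend beyond the horizon, and the left side of (5) is at most $2\Delta+2h+1/\ell$. Markov's inequality completes the proof. □

### C.2 Finishing with uniform actions

**Lemma 8** (Cost of finishing). *(a) A control that uses $\alpha^k$ in cluster $k$ from time $R$ onward satisfies $\mathbb E\sigma\le(1+C/R)\,\mathbb E[\sigma\wedge R]$.*

*(b) Suppose a sampling rule is uniform from an integrable stopping time $t_0$ onward. For all sufficiently small $\eta$, and then all sufficiently small $\delta$, rule (2) satisfies, under $p^{\varepsilon\Lambda}$,*

$$\mathbb E(\tau-t_0)^+\le C\big(L\,\mathbb P(\tau>t_0)+\eta\,\mathbb Et_0+C_\eta\big).$$

*The constant $C$ is independent of $R$ and $\eta$.*

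*Proof.* Under the controls $\alpha^k$, the cluster chain is irreducible. With positive probability, it spends positive time in every cluster during a unit interval. The evidence in the counts of that interval therefore has conditional mean at least $c$, and it is at most $C$. Superadditivity and optional stopping bound the expected time to gather unit evidence by a constant. Thus $\mathbb E(\sigma-R)^+\le C\,\mathbb P(\sigma>R)$, and (a) follows from Markov's inequality.

For (b), split the time after $t_0$ into epochs of $\lceil L\rceil$ steps. Let $f_r\le CL$ be the evidence in the counts of epoch $r$. Apply Lemma 7 with $R=1$, $\ell=L$, uniform actions, and $\omega\equiv\alpha^k$. It gives $\mathbb E[f_r\mid\text{past}]\ge cL$.

Let $\nu$ be the number of epochs that start strictly before $\tau$, truncated at an arbitrary integer. Apply (3) at the start of epoch $\nu$. By superadditivity,

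$$\sum_{r\le\nu}f_r\le CL\,\mathbf 1\{\tau>t_0\}+\eta\big(t_0+\nu\lceil L\rceil\big)+X_\eta.$$

The left side has mean at least $cL\,\mathbb E\nu$. Take $\eta\le c/4$, rearrange, and remove the truncation. Finally use $(\tau-t_0)^+\le\nu\lceil L\rceil$. □

In particular, the control that always uses $\alpha^k$ has finite cost for every rate array.

### C.3 Matching the two optimal values

*Proof of Theorem 1.* It suffices to prove the second identity. Fix a large $R$ and put $\theta=R^{-3}$. Neither construction below uses $\Lambda$, and each estimate holds for every $\Lambda\in\mathfrak L$.

**Upper bound.** Fix a control with finite costs, and take $\ell=(1+\theta)L$. In each block, propose the path that the control would follow for the next $h$ time units without a jump. Its average $x/h$ lies in $\Sigma^k$. Generate the segment with the corresponding policy from Lemma 6(ii). Then (4) holds.

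Under $\mathbb P^{\rm c}$, the continuous path is that of the given control. Under $\mathbb P^{\rm d}$, the discrete trajectory comes from an executable sampling rule. The learner runs the selected policy until the block ends or the cluster changes. In the latter case, it draws $u$ and reports the jump to the simulated control.

Switch to uniform actions at $t_0=\lceil R\ell\rceil$, or earlier if the pairing ends, and stop by (2). By Lemma 3, this strategy is $\delta$-PC on $\mathcal P_{\rm com}$.

Suppose the coupling succeeds and $\sigma\le R$. At $t=\lceil\ell\sigma\rceil$, inequality (5) and uniform continuity of $F$ give $F(N(t))\ge(1+\theta-o(1))L$. Choose $\eta=\theta/(4R)$, so that $\eta t_0\le\theta L/2$ for small $\delta$. Since $X_\eta/L\to0$ in probability, (3) forces $\tau\le t$ outside an event of probability $o(1)$.

If $\sigma>R$, then $t_0\le\ell\sigma+1$. Hence $\tau\wedge t_0\le\ell\sigma+1$ except with probability $CR\theta+o(1)$, and

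$$\mathbb E[\tau\wedge t_0]/L\le(1+\theta)\mathbb E\sigma+CR^2\theta+o(1).$$

Lemma 8(b) and $L\,\mathbb P(\tau>t_0)\le\mathbb E[\tau\wedge t_0]/R$ now give

$$\limsup_{\delta\downarrow0}\frac{\mathbb E\tau}L\le\Big(1+\frac CR\Big)\Big((1+\theta)\mathbb E\sigma+\frac CR\Big)+C\theta.$$

Take the weighted maximum over $\Lambda$, let $R\to\infty$, and minimize over controls.

**Lower bound.** For each $\delta$, choose a $\delta$-PC strategy within $o(1)$ of the normalized infimum. By the upper bound, $\mathbb E\tau=O(L)$ for every $\Lambda\in\mathfrak L$.

Take $\ell=(1-\theta)L$, and draw the strategy's random seed at time zero. In each block, propose its next $b$ steps, simulated under $p$ from the retained discrete history. Let the proposed path be constant, equal to a measurably chosen nearest point to $B/b$ in $\Sigma^k$. Lemma 6(i) gives (4).

Under $\mathbb P^{\rm d}$, the discrete trajectory is that of the given strategy under $p^{\varepsilon\Lambda}$. Under $\mathbb P^{\rm c}$, the continuous path comes from a control, since the simulation uses only private randomness and observed jumps. Let this control use $\alpha^k$ from time $R$, or earlier if the pairing ends.

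By Lemma 2, $F(N(\tau))\ge(1-\theta/2)L$ with probability tending to one. If the coupling also succeeds and $\tau\le R\ell$, then

$$F(n(\tau/\ell))\ge\frac{1-\theta/2}{1-\theta}-o(1)\ge1.$$

Thus $\sigma\wedge R\le\tau/\ell$, an inequality that is automatic when $\tau>R\ell$. It fails with probability at most $CR\theta+o(1)$. Lemma 8(a) gives

$$\mathbb E\sigma\le\Big(1+\frac CR\Big)\Big(\frac{\mathbb E\tau}{(1-\theta)L}+\frac CR+o(1)\Big).$$

The weighted maximum of the left side is at least its infimum over controls. Let $\delta\downarrow0$ and then $R\to\infty$. □

## D Proofs of Theorem 2 and Proposition 2

Work under $p^{\varepsilon\Lambda}$ with $\varepsilon$ small. Put $D=1/\varepsilon$ if $K\ge2$, and $D=1$ if $K=1$. Let $v_y(s)$ be the expected time to hit $y$ from $s$ under uniform actions.

### D.1 Hitting times and quota collection

**Lemma 9** (Hitting times). *From any state, the tour length satisfies $\mathbb P(U>xD)\le Ce^{-cx}$ and $\mathbb P(U\le xD)\le Cx$ for all $x>0$. Moreover, $v_y\le CD$, and $|v_y(s)-v_y(s')|\le C$ when $s,s'$ share a cluster.*

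*Proof.* For $K=1$, these are properties of a fixed irreducible chain, together with $U\ge1$. Let $K\ge2$, and prescribe a mark of positive rate leaving the current cluster.

In a window of $|\mathcal S|$ steps, the first jump has that mark with probability at least $c\varepsilon$. No jump occurs with probability at least $1-C\varepsilon$. Within $\lceil D\rceil$ windows, the first jump therefore has the prescribed mark with probability at least $c$.

Following a path in the cluster graph, any given row is sampled within $CD$ steps with probability at least $c$. Iteration gives the upper tail of $U$ and $v_y\le CD$. A tour requires a jump, which gives the lower tail.

From $s$, run until the chain hits $s'$ or jumps. This takes mean time at most $C$, so it ends with a jump with probability at most $C\varepsilon$. Hence $v_y(s)\le C+v_y(s')+C\varepsilon\max v_y$. Exchange $s$ and $s'$. □

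For $z=(s,a)$, define

$$d_y(z)=p_z^{\varepsilon\Lambda}\cdot v_y-v_y(s),\qquad I(n)=\max_y\sum_zn_zd_y(z).$$

By Lemma 9, one transition changes $v_y$ by at most $C$, except on a jump. A jump has probability at most $C/D$ and changes $v_y$ by at most $CD$. Thus $|d_y(z)|\le C$, and the change has conditional second moment at most $CD$.

**Lemma 10** (Collection cost). *For nonzero quotas $n$ and any starting state, the duration $t_n$ of $\mathtt{Collect}(n)$ satisfies*

$$\mathbb Et_n\le|n|+I(n)+C\big(D+\sqrt{D|n|}\big).$$

*Proof.* The wait between quota steps has mean at most $CD$, so $\mathbb Et_n<\infty$. For each $y$, let $W^y_t$ be the martingale part of $v_y(s_t)$, with drifts computed before the action is drawn. Then $\mathbb E(W^y_{t_n})^2\le CD\,\mathbb Et_n$.

A quota step at $z$ has drift $d_y(z)$. A uniform step at a state other than $y$ has drift $-1$.

Let $y$ be the state at which the last quota step is taken. No uniform step was taken there, since it had an unfilled quota until the end. For this random $y$, we have the pathwise identity

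$$v_y(s_{t_n})-v_y(s_0)=W^y_{t_n}+\sum_zn_zd_y(z)-(t_n-|n|).$$

Therefore $t_n\le|n|+I(n)+CD+\sum_{y'}|W^{y'}_{t_n}|$, and

$$\mathbb Et_n\le|n|+I(n)+CD+C\sqrt{D\,\mathbb Et_n}.$$

Since $I(n)\le C|n|$, this first gives $\mathbb Et_n\le C(|n|+D)$. Substitute that bound under the square root. □

### D.2 Analysis of TEC

*Proof of Theorem 2.* The lower bound follows from Lemma 5 with $\kappa=\infty$ and Proposition 1. Let $t_r$ be the end of round $r$, with $t_0=0$.

**Correctness and termination.** Lemma 3 controls the error. Fix $\delta$ and $q\in\mathcal P_{\rm com}$. Lemmas 9 and 10 with $K=1$ give $\mathbb Et_r=O(r)$. By Fatou's lemma, $\liminf t_r/r<\infty$ almost surely.

Each round samples every row. On $\{\tau=\infty\}$, inequality (3) would thus give $rF_q(\mathbf 1)\le L+\eta t_r+X_\eta$ for all $r$ and all rational $\eta>0$. This contradicts $F_q(\mathbf 1)>0$.

**One round.** The following estimates are uniform over the starting state of the round. Put $\bar m=D^{1/3}L^{2/3}$, so that $D=o(\bar m)$ and $\bar m=o(L)$. Lemma 9 gives

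$$\mathbb Em_1\ge c\bar m,\qquad\mathbb Em_1^2\le C\bar m^2,\qquad\mathbb E(U+m_0)=o(\bar m),\tag{6}$$

and $m_0/D\to\infty$ in probability.

Let $\mathrm{err}$ be the largest entry of $|\tilde p-p^{\varepsilon\Lambda}|$ after the between-cluster entries are multiplied by $D$. The binomial variance formula gives $\mathbb E[\mathrm{err}\mid m_0]\le C\sqrt{D/m_0}$. Thus $\mathrm{err}\to0$ in probability, and Lemma 4 yields $F(\tilde\omega)\to1/T_\infty$ in probability.

Since $\tilde\omega$ is stationary for $\tilde p$,

$$\sum_z\tilde\omega_zd_y(z)=\sum_{z=(s,a)}\tilde\omega_z\sum_{s'}(p^{\varepsilon\Lambda}-\tilde p)(s'\mid z)\,\big(v_y(s')-v_y(s)\big)\le C\,\mathrm{err}.$$

The quotas $n=\lceil m_1\tilde\omega\rceil$ consequently satisfy $I(n)\le Cm_1(\mathrm{err}\wedge1)+C$. Apply Lemma 10 to both calls. Together with (6) and the Cauchy–Schwarz inequality, this gives

$$\mathbb E[\text{round length}]\le(1+o(1))\,\mathbb Em_1,\qquad\mathbb EF(n)\ge\big(T_\infty^{-1}-o(1)\big)\,\mathbb Em_1.\tag{7}$$

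**Summing the rounds.** Let $\nu$ be the number of rounds that start strictly before $\tau$, truncated at an arbitrary integer. Put $\Theta=\mathbb E\sum_{r\le\nu}m_1^{(r)}$. Each round uses fresh data, and $\{\nu\ge r\}$ is known at its start. Thus (6) and (7) give

$$\mathbb Et_\nu\le(1+o(1))\Theta,\qquad\mathbb E\sum_{r\le\nu}F(n^{(r)})\ge\big(T_\infty^{-1}-o(1)\big)\Theta,$$

$$\mathbb Em_1^{(\nu)}\le\Big(\mathbb E\sum_{r\le\nu}\big(m_1^{(r)}\big)^2\Big)^{1/2}\le C\sqrt{\bar m\Theta}.$$

Superadditivity and (3) at time $t_{\nu-1}$ give

$$\sum_{r\le\nu}F(n^{(r)})\le L+\eta t_\nu+X_\eta+C\big(m_1^{(\nu)}+1\big).$$

Take expectations and use $C\sqrt{\bar m\Theta}\le\eta\Theta+C'\bar m/\eta$. We obtain

$$\big(T_\infty^{-1}-2\eta-o(1)\big)\Theta\le L+o(L),$$

uniformly in the truncation. Remove the truncation, let $\delta\downarrow0$, and then let $\eta\downarrow0$. This proves $\limsup\mathbb E\tau/L\le T_\infty$. Proposition 1 completes the proof. □

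### D.3 The comparison bound

*Proof of Proposition 2.* The lower bound follows from Lemma 5 and Theorem 1.

For the upper bound, take $\varepsilon=\kappa/L$ and $\theta\in(0,1)$. Let $\omega$ maximize $F$ over $\Sigma_{p^{\varepsilon\Lambda}}$, and put $n=\lceil(1+\theta)T_\infty L\,\omega\rceil$. Stationarity gives $I(n)\le C$, and Lemma 4 gives $F(n)\ge(1+\theta-o(1))L$.

Run $\mathtt{Collect}(n)$, then act uniformly, stopping by (2). This strategy is $\delta$-PC by Lemma 3. Lemma 10 gives, with $C$ independent of $\kappa$,

$$\limsup_{\delta\downarrow0}\mathbb Et_n/L\le(1+\theta)T_\infty+C\big(\kappa^{-1}+\kappa^{-1/2}\big).$$

On $\{\tau>t_n\}$, inequality (3) requires $\eta t_n+X_\eta\ge(\theta-o(1))L$. Since $\eta$ is arbitrary, Markov's inequality gives $\mathbb P(\tau>t_n)\to0$. Lemma 8(b) then yields $\mathbb E(\tau-t_n)^+=o(L)$. Apply Theorem 1 and let $\theta\downarrow0$. □

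## E The exact examples

**Lemma 11** (Evidence from one self-loop). *Let $\rho$ be uniform on $K\ge2$ states, and let every row of $p$ be a self-loop. Suppose a deterministic policy plays $a$ in state $j$. Suppose it earns $K(1-\gamma/e)-(1-\gamma)$ there and $-(1-\gamma)$ elsewhere. Then its value under $p$ is positive, it satisfies Assumption 1, and its evidence function is $n\mapsto n_{ja}$.*

*Proof.* For a kernel $q$, put $x=q(j\mid j,a)$. The policy's value is

$$K(1-\gamma/e)\sum_{t\ge0}\gamma^t\,\mathbb P_q(s_t=j)-1\ \ge\ \frac{1-\gamma/e}{1-\gamma x}-1.$$

Equality holds if all other rows agree with $p$. The right side is positive at $x=1$, and it is negative exactly when $x<1/e$. The KL cost of row $(j,a)$ is $-\log x$, whose infimum over $x<1/e$ is one. □

*Proof of Theorem 3.* By Lemma 11, $F(n)=\min_jn_{ja_1}$. Equation (1) forces mass $1/J$ on each state. Proposition 1 therefore gives the limit $J$ for the joint and individual characteristic times.

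Actions do not affect the jumps, so always playing $a_1$ is optimal. Then $\sigma$ is the first time at which every state has been occupied for one unit of time.

Represent the process by i.i.d. uniform state labels, redrawn at rate $\kappa$. Give each state its own i.i.d. sequence of exponential holding times. The number of visits that state $j$ needs is then

$$\nu_j\sim1+\mathrm{Poisson}(\kappa).$$

These numbers are independent of each other and of the labels.

Let $\nu$ be the first index at which each label $j$ has appeared at least $\nu_j$ times. There are $\nu-1$ redraws before $\sigma$. Optional stopping for the redraw process gives $\kappa\,\mathbb E\sigma=\mathbb E\nu-1$.

To compute $\mathbb E\nu$, place the labels at the points of an independent Poisson process of rate $J$. The individual labels then arrive as independent rate-one processes. Let $\Gamma_j$ be the time of the $\nu_j$-th arrival of label $j$. The $\nu$-th point occurs at $\max_j\Gamma_j$, and the gaps between points are independent of $\nu$. Thus $\mathbb E\nu=J\,\mathbb E\max_j\Gamma_j$.

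The $\Gamma_j$ are independent, with

$$\mathbb Ee^{-u\Gamma_j}=\mathbb E(1+u)^{-\nu_j}=\frac1{1+u}\exp\Big(-\frac{\kappa u}{1+u}\Big)=\mathbb Ee^{-u|\sqrt\kappa+\xi_j|^2}.$$

Hence

$$T_\kappa=\frac{J\,\mathbb E\max_j|\sqrt\kappa+\xi_j|^2-1}{\kappa},$$

which is the stated formula. For a single policy, the same argument gives $(J\,\mathbb E\Gamma_j-1)/\kappa=J+(J-1)/\kappa$.

For the lower estimate, select the index with the largest real part. Its imaginary part has second moment $1/2$. Jensen's inequality gives

$$\mathbb E\max_j|\sqrt\kappa+\xi_j|^2\ge(\sqrt\kappa+M_J)^2+\tfrac12,$$

and $1/2\ge1/J$. For the upper estimate, the $|\xi_j|^2$ are independent unit exponentials, so $\mathbb E\max_j|\xi_j|^2=H_J$. Apply Minkowski's inequality. □

*Proof of Proposition 3.* Take states $0,1$, actions $a_1,\dots,a_A$, uniform $\rho$, and self-loops under $p$. The target policy always plays $a_1$. Give the states the rewards of Lemma 11 with $K=2$ and $j=1$, so that $F(n)=n_{1,a_1}$.

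Let $\Lambda^i((0,a_i),1)=\Lambda^i((1,a_2),0)=1$, with all other entries zero. For small $\varepsilon$, the resulting kernels are irreducible and aperiodic under uniform actions. The unit mass on $(1,a_1)$ lies in $\Sigma_\infty$, so $T_\infty=1$.

Once in state $1$, one unit of time is necessary and sufficient. With probability $1/2$, the process starts in state $0$ and must first jump. If $i$ is known, the least mean wait is $1/\kappa$. This gives $T_\kappa=1+1/(2\kappa)$.

Now use one control for all $i$, and condition on its seed and on $s_0=0$. Its path before the first jump does not depend on $i$. Let $n(t)$ denote the counts along that path. By Jensen's inequality, the mean wait averaged over $i$ is

$$\int_0^\infty\frac1A\sum_{i=1}^Ae^{-\kappa n_{0,a_i}(t)}\,dt\ \ge\ \int_0^\infty e^{-\kappa t/A}\,dt=\frac A\kappa.$$

Uniform actions in state $0$ attain this wait for every $i$. The minimax control cost is therefore $1+A/(2\kappa)$, and Theorem 1 transfers it to the testing problem. □
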